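\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{optimizationproblem}[theorem]{Optimization Problem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\de}{\mathrm{\,d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{The exact region between Kendall's tau and\\ rank correlations with monotone weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blest's rank correlation $\nu$ is a version of Spearman's rho in which the ranks of the first variable carry a linear weight.
We determine the exact region between Kendall's $\tau$ and every coefficient of this kind whose weight is monotone.
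The boundary is attained by ordinal sums of the countermonotonicity copula and their reflections, and is thus given by an extremal problem for subintervals of $[0,1]$.
A constant weight yields the $(\tau,\rho)$-region of Schreyer, Paulin and Trutschnig.
For Blest's coefficient the extremal problem is finite-dimensional.
We solve it in closed form for $\tau\le-0.0947\ldots$, find its asymptotics as $\tau\to1$, and prove the sharp inequality $|\nu-\tau|\le16/27$.
For non-negative weights that are not monotone, the same ordinal sums still give all sharp linear inequalities, and the boundary is attained after changing at most one summand.
In general this change cannot be avoided.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two rank correlations of the same pair of random variables rarely agree, but they cannot disagree arbitrarily.
Write $\CC$ for the class of bivariate copulas, and $M(u,v)=\min\{u,v\}$ and $W(u,v)=\max\{u+v-1,0\}$ for its largest and smallest element.
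All constraints between two coefficients $\delta_1,\delta_2$ are recorded in their \emph{exact region}
\[
\RR_{\delta_1,\delta_2}:=\{(\delta_1(C),\delta_2(C)):C\in\CC\}.
\]
The model case is that of Kendall's tau, $\tau(C)=4\int C\de C-1$, and Spearman's rho.
Inequalities between them go back to Daniels \cite{daniels} and to Durbin and Stuart \cite{durbin}, and the region was found more than sixty years later by Schreyer, Paulin and Trutschnig \cite{spt}.
For the regions of $\tau$ with other classical concordance measures, see \cite{kokol}.

Spearman's rho treats all ranks alike.
For rankings in which the leading places matter most, Blest \cite{blest} proposed a weighted coefficient, whose population version \cite{genest} is
\[
\nu(C)=24\int_0^1\!\!\int_0^1(1-u)\,C(u,v)\de u\de v-2 .
\]
More generally, call a measurable function $w:(0,1)\to[0,\infty)$ a \emph{weight} if $Z_w:=\int_0^1u(1-u)w(u)\de u$ is positive and finite, and put
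\begin{equation}\label{eq:nuw}
\nu_w(C):=\frac{2}{Z_w}\int_0^1\!\!\int_0^1w(u)\bigl(C(u,v)-uv\bigr)\de u\de v .
\end{equation}
The weights $1$ and $1-u$ give $\rho$ and $\nu$.
If $X$ has an absolutely continuous quantile function with derivative $w$, then $\nu_w$ is the Gini correlation $\Cov(X,F_Y(Y))/\Cov(X,F_X(X))$ of \cite{gini}.

Our starting point is Rockel's determination of the region between $\nu$ and Chatterjee's $\xi$ \cite{rockel-xi}.
The region between $\nu$ and $\rho$ is known for extreme-value copulas \cite{tschimpke} and for all copulas \cite{rockel-rho}, and the symmetrized Blest coefficient is treated in \cite{rockel-rho,rockel-eta}.
The results of \cite{rockel-xi,rockel-rho} rest on convex optimization problems, where a multiplier or a dual potential certifies optimality.
Kendall's tau is an indefinite quadratic functional of the copula, and already $\RR_{\tau,\rho}$ is not convex.
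The proof in \cite{spt}, on the other hand, uses that $\rho$ of a shuffle is a particular cubic polynomial in the lengths of its pieces, and this is lost once the ranks are weighted.
To our knowledge, $\RR_{\tau,\nu}$ has remained undetermined.

The main result of this paper treats all monotone weights at once.

\begin{theorem}[Exact $(\tau,\nu_w)$-region]\label{thm:region}
Let $w$ be a non-increasing or non-decreasing weight. For $t\in[-1,1]$ let
\begin{equation}\label{eq:Phi}
\Phi_w(t):=1-\frac{2}{Z_w}\,\min\sum_i\int_{\alpha_i}^{\beta_i}w(u)(u-\alpha_i)(\beta_i-u)\de u ,
\end{equation}
where the minimum runs over all at most countable families of disjoint intervals $(\alpha_i,\beta_i)\subseteq(0,1)$ with $\sum_i(\beta_i-\alpha_i)^2=(1-t)/2$.
Then the minimum is attained, and
\[
\RR_{\tau,\nu_w}=\bigl\{(t,y):\ -1\le t\le1,\ -\Phi_w(-t)\le y\le\Phi_w(t)\bigr\}.
\]
The upper boundary is attained by ordinal sums of copies of $W$, and the lower boundary by their reflections.
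\end{theorem}

For $w=1$, \eqref{eq:Phi} asks for the least sum of cubes of the lengths, given the sum of their squares.
This is the elementary problem solved in \cite[Lem.~4.2]{spt}, so we obtain a new proof of the main theorem of \cite{spt}.
For Blest's weight, the positions of the intervals matter as well.
Given a partition $0=s_0<\dots<s_n=1$ with lengths $l_i=s_i-s_{i-1}$, put
\[
K:=\sum_{i=1}^n l_i^2,\qquad D:=\sum_{i=1}^n l_i^3\,(s_{i-1}+s_i).
\]

\begin{theorem}[Exact $(\tau,\nu)$-region]\label{thm:blest}
The upper boundary $\Phi$ of $\RR_{\tau,\nu}$ satisfies $\Phi(1)=1$ and
\begin{equation}\label{eq:blest}
\Phi(t)=1-2\min\bigl\{D:\ K=(1-t)/2\bigr\},\qquad -1\le t<1,
\end{equation}
the minimum being taken over finite partitions. Moreover, the following holds.
\begin{enumerate}[label=(\roman*)]
\item Every minimizing partition has $n\le1+48/(1-t)^2$ and $l_1>\dots>l_n$, and
\begin{equation}\label{eq:recursion}
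\Lambda=3s_i(l_i+l_{i+1})-\frac{l_i^3+l_{i+1}^3}{l_i-l_{i+1}}
\end{equation}
is the same number for all $1\le i<n$.
\item Let $s_*=0.6538\ldots$ be the root of $2s^3+4s^2-5s+1$ in $[\frac12,1]$, and let $t_*=-(2s_*-1)^2=-0.0947\ldots$. Then
\[
\Phi(t)=-1+\tfrac12(1+t)\bigl(3+\sqrt{-t}\,\bigr),\qquad -1\le t\le t_*,
\]
whereas $\Phi(t)$ is strictly larger than this expression for $t_*<t\le0$.
\item Every copula satisfies $|\nu-\tau|\le\frac{16}{27}$. Equality is attained at $(\tau,\nu)=\pm(-\frac19,\frac{13}{27})$.
\item As $t\uparrow1$, one has $1-\Phi(t)\sim 2(1-t)^2/\log\frac1{1-t}$.
\end{enumerate}
\end{theorem}

Part (ii) is the counterpart of Daniels' inequality.
By (iv), the Durbin--Stuart inequality $1-\rho\ge\frac12(1-\tau)^2$ has no analogue for $\nu$ with any positive constant.
For $t>t_*$ we have the finite-dimensional description \eqref{eq:blest}--\eqref{eq:recursion}, but no closed form.
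We make no claim about uniqueness of the extremal copulas.

The last theorem shows what remains true without monotonicity.
A subset of $[0,1]^2$ is called \emph{decreasing} if it contains no points $(u,v),(u',v')$ with $u<u'$ and $v<v'$.

\begin{theorem}[Arbitrary weights]\label{thm:general}
Let $w$ be any weight.
\begin{enumerate}[label=(\roman*)]
\item For every $\gamma\in\R$, the maximum of $\nu_w-\gamma\tau$ over $\CC$ is attained by an ordinal sum of copies of $W$.
\item For every $t\in[-1,1]$, the maximum of $\nu_w$ subject to $\tau=t$ is attained by an ordinal sum in which at most one summand differs from $W$. That summand is concentrated on a union of three decreasing sets.
\item For some $w$ and $t$, no ordinal sum of copies of $W$ attains the maximum in (ii).
\end{enumerate}
\end{theorem}

Section~\ref{sec:family} introduces the boundary copulas and computes their rank correlations.
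Section~\ref{sec:opt} turns the maximization of $\nu_w$ at fixed $\tau$ into a problem about step functions and describes its solution.
The proofs are collected in Section~\ref{sec:proofs}.

\section{\texorpdfstring{A copula family for the boundary of the $(\tau,\nu_w)$-region}{A copula family for the boundary of the region}}\label{sec:family}

Let $F\subseteq[0,1]$ be closed with $0,1\in F$, and call the components $(\alpha_i,\beta_i)$ of its complement \emph{blocks}.
Define $T_F(u)=\alpha_i+\beta_i-u$ on the block $(\alpha_i,\beta_i)$ and $T_F(u)=u$ on $F$.
For uniform $U$, the copula $L_F$ of $(U,T_F(U))$ is the ordinal sum of copies of $W$ over the blocks.
Following the terminology for permutations, see e.g.\ \cite{albert}, we call these copulas \emph{layered}, and we denote their class by $\LL$.
Convergence of copulas always means uniform convergence.
Recall that $\tau$ is continuous, and non-decreasing in the pointwise order \cite[Ch.~5]{nelsen}.

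\begin{lemma}[Closed forms]\label{lem:closed}
Let $w$ be a weight.
\begin{enumerate}[label=(\roman*)]
\item For independent $(U,V),(U',V')\sim C$ put $c_C(u):=P(U\le u<U',\,V<V')$. Then
\begin{equation}\label{eq:straddle}
\nu_w(C)=\frac2{Z_w}\int_0^1w(u)\,c_C(u)\de u-1 .
\end{equation}
The functional $\nu_w$ is continuous. If weights $w_j$ converge to $w$ in $L^1(u(1-u)\de u)$, then $\nu_{w_j}\to\nu_w$ uniformly on $\CC$.
\item The map $F\mapsto L_F$ is continuous for the Hausdorff metric, $\LL$ is compact, and
\[
\tau(L_F)=1-2\sum_i(\beta_i-\alpha_i)^2,\qquad
\nu_w(L_F)=1-\frac2{Z_w}\sum_i\int_{\alpha_i}^{\beta_i}w(u)(u-\alpha_i)(\beta_i-u)\de u .
\]
\end{enumerate}
\end{lemma}

Two symmetries will be used.
The reflection $V\mapsto1-V$ changes the signs of both $\tau$ and $\nu_w$, so the upper boundary determines the lower one.
The map $(U,V)\mapsto(1-U,1-V)$ preserves $\tau$ and $\LL$ and replaces $w(u)$ by $w(1-u)$.
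Among monotone weights it is therefore enough to consider non-decreasing ones.
In particular, Blest's weight becomes $w(u)=u$, which is the orientation used in Theorem~\ref{thm:blest}.
In the original orientation, the optimal blocks shrink towards the leading ranks.

Layered copulas are symmetric, and $\tau(C^\top)=\tau(C)$.
Hence $\Phi(t)$ is also the largest value, at $\tau=t$, of the symmetrized coefficient $\frac12(\nu(C)+\nu(C^\top))$ of \cite{genest}.

\section{\texorpdfstring{Maximizing $\nu_w$ at fixed $\tau$}{Maximizing the weighted correlation at fixed tau}}\label{sec:opt}

As in \cite{spt}, we pass to shuffles, express both coefficients through pairs of points, and vary the lengths of the pieces.
The difference is that we encode shuffles by labels, and the effective restriction is on the number of labels rather than on the number of pieces.
This admits competitors with more pieces than the maximizer.

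A \emph{word} is a step function $\ell:[0,1]\to\{1,\dots,n\}$, and its values are \emph{labels}.
Values at single points are ignored.
The maximal intervals of constancy are its \emph{runs}, and their common endpoints are its \emph{breakpoints}.
A breakpoint with label $i$ on the left and $j$ on the right is a \emph{descent of type $(i,j)$} if $i>j$, and an \emph{ascent} otherwise.
With $|\cdot|$ denoting Lebesgue measure, let
\[
T(x):=|\{y:\ell(y)<\ell(x)\}|+|\{y>x:\ell(y)=\ell(x)\}| ,
\]
and let $C_\ell$ be the copula of $(U,T(U))$.
For almost all $x<y$ we have $T(x)<T(y)$ if and only if $\ell(x)<\ell(y)$, and we call such pairs \emph{concordant}.
Non-decreasing words give layered copulas.
Every shuffle with decreasing pieces is of the form $C_\ell$.
These shuffles are the reflections of the straight shuffles of $M$, so they are dense in $\CC$ \cite{shuffles,nelsen}.

In this section, $w$ is a polynomial that is positive on $[0,1]$, and $a(x):=\int_0^xw$.
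Define
\[
N(\ell):=\iint_{x<y,\ \ell(x)<\ell(y)}\de x\de y,\qquad
G(\ell):=\iint_{x<y,\ \ell(x)<\ell(y)}\bigl(a(y)-a(x)\bigr)\de x\de y .
\]
By the definition of $\tau$ and by \eqref{eq:straddle},
\begin{equation}\label{eq:NG}
\tau(C_\ell)=4N(\ell)-1,\qquad \nu_w(C_\ell)=2G(\ell)/Z_w-1 .
\end{equation}

\begin{optimizationproblem}[Maximize $\nu_w$ at fixed $\tau$]\label{opt}
Let $\ell_0$ be a word with labels in $\{1,\dots,n\}$.
Split $[0,1]$ into $n_w$ intervals on each of which $w$ is monotone, and fix an integer $m\ge 3^nn_w+2$ that is at least the number of runs of $\ell_0$.
Over all words $\ell$ with labels in $\{1,\dots,n\}$ and at most $m$ runs, solve
\[
\max\ G(\ell)\qquad\text{s.t.}\qquad N(\ell)=N(\ell_0).
\]
\end{optimizationproblem}

A solution exists, because there are finitely many label sequences and $N,G$ are continuous in the run lengths.
For an arbitrary positive polynomial weight, the descents of a solution can be confined to three labels.

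\begin{theorem}[Structure of a solution]\label{thm:structure}
Let $\ell$ be a solution of Optimization Problem~\ref{opt} that uses as few labels as possible, numbered consecutively.
If $\ell$ is not non-decreasing, then for some $k$ one of the following holds.
\begin{enumerate}
\item[(A)] All descents have type $(k+1,k)$.
\item[(B)] All descents have type $(k+1,k)$ or $(k+2,k+1)$. Both types occur, and those of the first type precede those of the second.
\end{enumerate}
The two or three labels involved fill an interval $J$.
To the left of $J$ the word is non-decreasing with smaller labels, and to the right of $J$ it is non-decreasing with larger labels.
\end{theorem}

For an increasing weight, case (B) will be excluded by second-order conditions.
Case (A) is removed by the following global comparison.

\begin{lemma}[Two labels]\label{lem:two}
Let $w$ be non-decreasing and let $\ell$ be a word with labels in $\{1,2\}$.
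Then $N(\ell)=L(1-L)$ for some $L\in[\frac12,1]$, and the word $\ell'$ equal to $1$ on $[0,L]$ and to $2$ on $(L,1]$ satisfies $N(\ell')=N(\ell)$ and $G(\ell')\ge G(\ell)$.
\end{lemma}

\begin{theorem}[Solution to Optimization Problem~\ref{opt}]\label{thm:opt}
If $w'>0$ on $[0,1]$, then Optimization Problem~\ref{opt} has a non-decreasing solution.
\end{theorem}

Theorem~\ref{thm:region} follows from this by approximation.
Table~\ref{tab} shows how Blest's weighting changes the resulting bounds.

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\toprule
 & Spearman's $\rho$ & Blest's $\nu$\\
\midrule
first arc of the upper boundary & $-1+\frac32(1+t)$ & $-1+\frac12(1+t)(3+\sqrt{-t})$\\[2pt]
end of the first arc & $t=0$ & $t=-0.0947\ldots$\\[2pt]
largest distance from $\tau$ & $1/2$ & $16/27$\\[2pt]
$1-\Phi_w(t)$ as $t\uparrow1$ & $\sim\frac12(1-t)^2$ & $\sim2(1-t)^2/\log\frac1{1-t}$\\
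\bottomrule
\end{tabular}
\caption{The regions of Kendall's tau with $\rho$ (from \cite{spt}) and with $\nu$ (Theorem~\ref{thm:blest}).}
\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}

We begin with Lemma~\ref{lem:closed} and with derivative formulas for words.
We then prove the results of Section~\ref{sec:opt}, and finally the three theorems of the introduction.

\subsection{Proof of Lemma~\ref{lem:closed} and two deformations of words}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
(i) We have $\int_0^1C(u,v)\de v=P(U\le u,V<V')=u^2/2+c_C(u)$.
Inserting this into \eqref{eq:nuw} gives \eqref{eq:straddle}.
The same identity shows that $c_C(u)$ is continuous in $C$ and $1$-Lipschitz in $u$.
Since $0\le c_C(u)\le u(1-u)$, both continuity statements follow.

(ii) If $F_j\to F$, then $T_{F_j}(u)\to T_F(u)$ for every $u\in(0,1)$ that is not an endpoint of a block of $F$.
Hence $L_{F_j}\to L_F$.
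The admissible sets $F$ form a compact space, so $\LL$ is compact.
Two independent points drawn from $L_F$ are almost surely discordant exactly when they lie in the same block.
This gives the formula for $\tau$.
It also shows that $u(1-u)-c_{L_F}(u)$ equals $(u-\alpha_i)(\beta_i-u)$ on $(\alpha_i,\beta_i)$ and vanishes on $F$, which gives the formula for $\nu_w$.
\end{proof}

For a fixed label sequence, $N$ and $G$ are polynomials in the breakpoints.
For $\lambda\in\R$ put $\mathcal F:=G-\lambda N$, and let $H$ be the Hessian form of $\mathcal F$.
We write $e_s$ for the direction that moves the breakpoint $s$ to the right.

\smallskip
\emph{Moving a breakpoint.}
For labels $j<i$ and $x\in[0,1]$ let
\begin{gather*}
S_{ji}(x):=\{y<x:\ j\le\ell(y)<i\}\cup\{y>x:\ j<\ell(y)\le i\},\\
\Psi_{ji}(x):=\int_{S_{ji}(x)}\bigl(a(y)-a(x)-\lambda\sgn(y-x)\bigr)\de y .
\end{gather*}
If the label of $x$ is lowered from $i$ to $j$, then $x$ ceases to be concordant with the first part of $S_{ji}(x)$ and becomes concordant with the second part.
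Doing this on an interval of length $\varepsilon$ at $x$ therefore changes $\mathcal F$ by $\varepsilon\Psi_{ji}(x)+O(\varepsilon^2)$.
Raising the label from $j$ to $i$ has the opposite effect.
For a breakpoint $s$ between the labels $j<i$, we obtain
\begin{equation}\label{eq:grad}
\partial_s\mathcal F=\Psi_{ji}(s)\ \text{ at an ascent},\qquad
\partial_s\mathcal F=-\Psi_{ji}(s)\ \text{ at a descent}.
\end{equation}
At a descent, the set $S_{ji}(s)$ does not meet the two adjacent runs, so it does not change when $s$ moves.
Thus $N$ is affine in $s$, and
\begin{equation}\label{eq:descent}
H(e_s,e_s)=\partial_s^2G=w(s)\,|S_{ji}(s)|\qquad\text{at a descent.}
\end{equation}

\smallskip
\emph{Sliding a gap.}
Let $I=[x_1,x_2]$ be the gap between two consecutive runs of the same label $k$, and let $d_I$ be the direction that translates all breakpoints in $I$ to the right.
Along $d_I$, the function $N$ is affine with slope $\int_I\sgn(\ell-k)$.

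For a point $x$, the measure of concordant points to its left minus that to its right is $T(x)+x-1$.
Hence $G=\int_0^1a(x)(T(x)+x-1)\de x$.
With $y_I:=T(x_1-)=T(x_2+)$, a translation by $\varepsilon$ thus changes $G$ by
\[
\int_I\bigl(a(x+\varepsilon)-a(x)\bigr)T(x)\de x+\int_0^\varepsilon\bigl(a(x_1+u)-a(x_2+u)\bigr)(y_I-u)\de u .
\]
The derivative of this expression is $\int_Iw(x+\varepsilon)(T(x)-y_I+\varepsilon)\de x$, so
\begin{equation}\label{eq:slide}
\partial_{d_I}G=\int_Iw\,(T-y_I),\qquad H(d_I,d_I)=\int_Iw+\int_Iw'\,(T-y_I).
\end{equation}
On $I$, the sign of $T-y_I$ is that of $\ell-k$.

\subsection{Proof of Theorem~\ref{thm:structure}}

\begin{proof}
\emph{Step 1: Optimality conditions.}
For all $x$ and all labels $j<i$ in use,
\begin{equation}\label{eq:positive}
|S_{ji}(x)|>0 .
\end{equation}
Otherwise $i=j+1$, the label $i$ occurs only to the left of $x$, and $j$ occurs only to the right.
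Identifying these two labels would leave the concordant pairs unchanged, contrary to the choice of $\ell$.

Suppose that $\ell$ has a descent $s$.
By \eqref{eq:descent} and \eqref{eq:positive}, $G$ is strictly convex in $s$, while $N$ is affine in $s$.
As $\ell$ is a maximizer, $\partial_sN\ne0$.
Thus $\nabla N\ne0$, and the first- and second-order necessary conditions yield $\lambda\in\R$ with
\begin{equation}\label{eq:KKT}
\nabla\mathcal F=0,\qquad H(d,d)\le0\ \text{ whenever }\partial_dN=0 .
\end{equation}
In particular,
\begin{equation}\label{eq:index}
H\text{ is not positive definite on any two-dimensional subspace.}
\end{equation}

\smallskip
\emph{Step 2: The word has at most $3^nn_w$ runs.}
Let $Y$ be one of the $n_w$ intervals, and suppose first that $w'\ge0$ on $Y$.
Assume that three consecutive runs of label $k$ meet $Y$ and that the two gaps $I,I'$ between them carry only labels above $k$.
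By \eqref{eq:slide}, $H(d_I,d_I)$ and $H(d_{I'},d_{I'})$ are positive.
Sliding $I'$ changes neither $I$, nor $\ell$ and $T$ on $I$, nor $y_I$.
Hence $H(d_I,d_{I'})=0$, which contradicts \eqref{eq:index}.

Let $r_k$ be the number of runs of label $k$ that meet $Y$.
The runs with smaller labels cut $Y$ into at most $1+r_1+\dots+r_{k-1}$ parts, and each part meets at most two runs of label $k$.
By induction, $1+r_1+\dots+r_n\le3^n$.
If $w'\le0$ on $Y$, the same argument applies with the order of the labels reversed.
Consequently, words with two more runs than $\ell$ are admissible.

\smallskip
\emph{Step 3: If $x<y$ and $\ell(x)>\ell(y)$, then between $x$ and $y$ there is a descent with both labels in $[\ell(y),\ell(x)]$.}
List the runs from the one containing $x$ to the one containing $y$, keeping only those with labels in $[\ell(y),\ell(x)]$.
Two consecutive runs in this list have labels $i>j$.
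Let the first end at $x_1$ and the second begin at $x_2$.
We have to show that $x_1=x_2$.

Suppose that $x_1<x_2$.
No label of $[j,i]$ occurs in $(x_1,x_2)$.
Hence $S_{ji}(x_1)=S_{ji}(x_2)=:S$, and $S$ does not meet $(x_1,x_2)$.
Give $(x_1-\varepsilon,x_1)$ the label $j$ and $(x_2,x_2+\varepsilon)$ the label $i$.
This creates two runs and, for every value of $\lambda$, changes $G-\lambda N$ by
\[
\varepsilon\bigl(\Psi_{ji}(x_1)-\Psi_{ji}(x_2)\bigr)+O(\varepsilon^2)=\varepsilon\,|S|\,\bigl(a(x_2)-a(x_1)\bigr)+O(\varepsilon^2).
\]
So $N$ changes by $O(\varepsilon^2)$, while by \eqref{eq:positive} $G$ increases at order $\varepsilon$.
Since $\nabla N\neq0$, the implicit function theorem restores the value of $N$ by a change of order $\varepsilon^2$ in the lengths of the old runs.
For small $\varepsilon$ the result is admissible by Step~2 and has a larger value of $G$, a contradiction.

\smallskip
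\emph{Step 4: The types of the descents.}
Let $s$ be a descent of type $(i,j)$, and let $s'$ be another descent.
If moving $s'$ did not change $S_{ji}(s)$, then \eqref{eq:grad} would give $H(e_s,e_{s'})=0$.
Together with \eqref{eq:descent} and \eqref{eq:positive}, this would contradict \eqref{eq:index}.
Therefore
\begin{equation}\label{eq:cross}
\text{exactly one of the two labels at $s'$ lies in }
\begin{cases}(j,i]&\text{if }s'>s,\\ [j,i)&\text{if }s'<s.\end{cases}
\end{equation}
Suppose that some label $j'$ satisfies $j<j'<i$.
If $j'$ occurs to the right of $s$, Step~3 gives a descent $s'>s$ with both labels in $[j',i]$.
If it occurs to the left, Step~3 gives a descent $s'<s$ with both labels in $[j,j']$.
Both contradict \eqref{eq:cross}, so $i=j+1$.

Now \eqref{eq:cross} says that every descent to the right of one of type $(j+1,j)$ has type $(j+1,j)$ or $(j+2,j+1)$.
If $(k+1,k)$ is the type of the first descent, we obtain (A) or (B).
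No descent ends below $k$, and none starts above $k+1$ in case (A) or above $k+2$ in case (B).
This proves the assertion about $J$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:two} and Theorem~\ref{thm:opt}}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $A(x)=|\{y<x:\ell(y)=1\}|$ and $B(x)=|\{y>x:\ell(y)=2\}|$.
Then $\de A-\de B=\de x$, $A(1)+B(0)=1$, and
\[
N=\int B\de A=-\int A\de B,\qquad G=\int_0^1wAB\de x .
\]
Since $N\le A(1)(1-A(1))$, we can write $N=LR$ with $L\ge\frac12$ and $R=1-L$, and then $A(1)\le L$.
If $N=0$, then $G=0$, so assume $R>0$.
For $\ell'$, the product $AB$ equals $\min\{Rx,L(1-x)\}$.
As $w$ is non-negative and non-decreasing, it suffices to show
\begin{equation}\label{eq:tail}
\int_\theta^1AB\de x\le\int_\theta^1\min\{Rx,L(1-x)\}\de x\qquad(0\le\theta\le1).
\end{equation}
For $\theta\ge L$ this follows from $A\le L$ and $B(x)\le1-x$.
For $\theta=0$, integration by parts gives
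\begin{equation}\label{eq:hook}
\int_0^1AB\,(\de A-\de B)=-\frac12\int A^2\de B+\frac12\int B^2\de A\le\frac{A(1)+B(0)}2\,N=\frac N2,
\end{equation}
which is the right-hand side of \eqref{eq:tail}.

On $[0,L]$, the claim \eqref{eq:tail} reads $g(\theta):=\int_\theta^1AB\de x+R\theta^2/2\le LR/2$.
It holds at both endpoints, so we only need to consider $\theta\in(0,L)$ with $g'(\theta)=0$.
Put $\alpha=A(\theta)$, $\beta=B(\theta)$ and $c=1-\theta$.
Then $\alpha\beta=R\theta$, and $\alpha\le\theta$ gives $\beta\ge R$.
The measure $N_\theta$ of the concordant pairs inside $[\theta,1]$ satisfies
\[
N_\theta\le\beta(c-\beta),\qquad N_\theta\le N-\alpha\beta=R(L-\theta).
\]
We have $\int_\theta^1B\de x=\beta^2/2+N_\theta$, and the argument for \eqref{eq:hook}, applied on $[\theta,1]$, gives $\int_\theta^1(A-\alpha)B\de x\le cN_\theta/2$.
Using the first bound on $N_\theta$ in the term $\alpha N_\theta$ and the second in the term $cN_\theta/2$, we get
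\[
g(\theta)\le\frac{\alpha\beta^2}2+\alpha N_\theta+\frac{cN_\theta}2+\frac{R\theta^2}2
\le\frac R2\bigl[\theta(\theta+2c-\beta)+c(L-\theta)\bigr].
\]
The bracket is decreasing in $\beta$ and equals $L$ at $\beta=R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Take $\ell$ as in Theorem~\ref{thm:structure}, and suppose that it is not non-decreasing.
In case (A), apply Lemma~\ref{lem:two} on $J$, rescaled to the unit interval.
Pairs with a point outside $J$ are not affected, so we obtain a non-decreasing solution.
It remains to exclude case (B).
Rename the labels on $J$ as $1,2,3$, and let $\lambda$ be as in \eqref{eq:KKT}.
The order of the descents implies that every run of label $1$ precedes every run of label $3$.

\smallskip
\emph{Step 1: The label $1$ has only one run.}
Otherwise a run $I$ of label $2$ lies between two runs of label $1$.
Let $s$ be a descent of type $(3,2)$, and put $\delta=\int_Iw$.
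Then $I\subseteq S_{23}(s)$, and $I$ lies to the left of $s$.
Since $w$ is strictly increasing, \eqref{eq:grad}--\eqref{eq:slide} give
\[
H(d_I,d_I)\ge\delta,\qquad H(e_s,e_s)\ge w(s)|I|>\delta,\qquad H(d_I,e_s)=-\delta .
\]
This contradicts \eqref{eq:index}.
Hence the label sequence on $J$ begins with $2,1$ and continues with labels in $\{2,3\}$.

\smallskip
\emph{Step 2: Only one run of label $2$ follows.}
Otherwise a run $I$ of label $3$ lies between two such runs.
Let $s$ be the descent of type $(2,1)$.
The set $S=S_{12}(s)$ consists of the points of label $2$ to the right of $s$.
So $\partial_sN=-|S|$ and $\partial_{d_I}N=|I|$, and \eqref{eq:grad} gives $H(e_s,d_I)=\int_Iw>0$.
Both $H(e_s,e_s)$ and $H(d_I,d_I)$ are positive as well.
Thus $d=|I|\,e_s+|S|\,d_I$ satisfies $\partial_dN=0$ and $H(d,d)>0$, contradicting \eqref{eq:KKT}.

\smallskip
The label sequence on $J$ is therefore $2,1,3,2$ or $2,1,3,2,3$.
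Denote the runs by $I_i=[x_{i-1},x_i]$, $i=1,\dots,5$, and their lengths by $p,q,r,b,z$, where $z=0$ for the shorter sequence.
Let $a_i=a(x_i)$, let $\bar a_i$ be the mean of $a$ over $I_i$, and let $H_{ij}=H(e_{x_i},e_{x_j})$.
Put
\[
\Delta=a_2-a_1,\qquad\Delta'=a_3-a_2,\qquad\kappa=\bar a_4-a_3 .
\]
These three numbers are positive.
The sets in \eqref{eq:grad} belonging to $x_1,x_2,x_3,x_4$ are $I_4$, $J$, $I_1\cup I_5$ and $I_1\cup I_4\cup I_5$.
Hence $\nabla\mathcal F=0$ gives
\begin{align}
\lambda=\bar a_4-a_1&=\Delta+\Delta'+\kappa,\label{eq:T1}\\
\int_J\bigl(a(y)-a_2-\lambda\sgn(y-x_2)\bigr)\de y&=0,\label{eq:T2}\\
p(\bar a_1-a_3+\lambda)+z(\bar a_5-a_3-\lambda)&=0,\label{eq:T3}\\
p(\bar a_1-a_4+\lambda)+b(\bar a_4-a_4+\lambda)+z(\bar a_5-a_4-\lambda)&=0\qquad\text{if }z>0.\label{eq:T4}
\end{align}
Differentiating \eqref{eq:grad} yields
\begin{equation}\label{eq:H}
\begin{gathered}
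H_{11}=w(x_1)\,b,\qquad H_{22}=2\lambda-w(x_2)|J|,\qquad H_{33}=w(x_3)(p+z),\\
H_{12}=0,\qquad H_{13}=a_3-a_1-\lambda=-\kappa .
\end{gathered}
\end{equation}

\smallskip
\emph{Step 3: The sequence $2,1,3,2$ is impossible.}
Here \eqref{eq:T1} and \eqref{eq:T3} give $\kappa=a_1-\bar a_1\le w(x_1)p/2$.
Since $\partial_{x_1}N=-b$ and $\partial_{x_3}N=p$, the direction $d=p\,e_{x_1}+b\,e_{x_3}$ has $\partial_dN=0$. But
\[
H(d,d)=pb\,\bigl(w(x_1)p+w(x_3)b-2\kappa\bigr)>0,
\]
contradicting \eqref{eq:KKT}.

\smallskip
\emph{Step 4: The sequence $2,1,3,2,3$ is impossible.}
By \eqref{eq:index} and \eqref{eq:H}, it suffices to prove $H_{22}>0$.
Multiplying $w$ and $\lambda$ by a positive constant, assume $w(x_2)=1$.
Put $h=p+z$ and $\sigma=(a_4-a_3)/b$.
As $w$ is strictly increasing,
\begin{equation}\label{eq:easy}
\sigma>1,\qquad\Delta'\ge r,\qquad b\le2\kappa\le\sigma b .
\end{equation}
Subtracting \eqref{eq:T3} from \eqref{eq:T4} gives $\lambda=\sigma h+\sigma b-\kappa$.
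With this and \eqref{eq:T1}, equation \eqref{eq:T3} becomes
\[
\kappa h=p(a_1-\bar a_1)+\sigma hz-z(\bar a_5-a_4).
\]
Since $w\le\sigma$ on $I_1$ and $w\ge\sigma$ on $I_5$, the right-hand side is at most $\sigma(p^2+2hz-z^2)/2=\sigma h^2/2$.
We conclude that
\begin{equation}\label{eq:two}
\lambda-\kappa\ge\sigma h,\qquad 2\kappa\le\sigma h .
\end{equation}

Next put $E=\Delta'+\kappa=\lambda-\Delta>0$, and split the integral in \eqref{eq:T2}.
The set $I_1\cup I_5$ contributes $h\Delta'$ by \eqref{eq:T3}, and $I_4$ contributes $-b\Delta$ by \eqref{eq:T1}. Thus
\[
0=h\Delta'-b\Delta+qE+\int_{I_2}(a-a_1)+\int_{I_3}(a-a_2)-r\lambda .
\]
On $I_2$ we have $w\le1$, so the first integral is at least $\int_{I_2}(a-a_1)w=\Delta^2/2$.
On $I_3$ we have $w\ge1$, so the second is at least $r^2/2$.
Hence
\[
qE\le b\Delta+r\lambda-h\Delta'-\tfrac12\Delta^2-\tfrac12r^2 .
\]
Since $H_{22}=2\lambda-h-b-r-q$, it follows that
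\begin{align*}
E\,H_{22}&\ge E(2\lambda-h-b-r)-b\Delta-r\lambda+h\Delta'+\tfrac12\Delta^2+\tfrac12r^2\\
&=\tfrac12(\lambda+E-r)^2-b\lambda-h\kappa\\
&\ge\tfrac12(\lambda+\kappa)^2-2\kappa\lambda-h\kappa
=\tfrac12(\lambda-\kappa)^2-h\kappa
\ge\tfrac12\sigma(\sigma-1)h^2>0 .
\end{align*}
The last line uses \eqref{eq:easy} and then \eqref{eq:two}.
This excludes case (B).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:region} and \ref{thm:general}}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
By Lemma~\ref{lem:closed}, $\Phi_w(t)$ is the maximum of $\nu_w$ on the non-empty compact set $\{L\in\LL:\tau(L)=t\}$.
By the symmetries of Section~\ref{sec:family}, we may assume that $w$ is non-decreasing.
There are polynomials $w_j$ with $w_j>0$ and $w_j'>0$ on $[0,1]$ that converge to $w$ in $L^1(u(1-u)\de u)$: truncate $w$, take Bernstein polynomials, and add $(1+u)/j$.

Let $C\in\CC$, and choose words $\ell_j$ with $C_{\ell_j}\to C$.
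By Theorem~\ref{thm:opt} and \eqref{eq:NG}, there are $L_j\in\LL$ with
\[
\tau(L_j)=\tau(C_{\ell_j}),\qquad\nu_{w_j}(L_j)\ge\nu_{w_j}(C_{\ell_j}).
\]
By Lemma~\ref{lem:closed}, a subsequence converges to some $L\in\LL$ with $\tau(L)=\tau(C)$ and $\nu_w(L)\ge\nu_w(C)$.
Hence $\nu_w(C)\le\Phi_w(\tau(C))$.
Reflection gives the lower bound and shows that it is attained.

It remains to attain the intermediate values.
For $t=\pm1$ the only copula is $M$ or $W$, respectively.
Let $|t|<1$, let $C_0$ and $C_1$ attain the lower and the upper bound at $\tau=t$, and put $C_\theta=(1-\theta)C_0+\theta C_1$.
Define
\[
C_{\theta,r}=(1-r)C_\theta+rM\quad(0\le r\le1),\qquad C_{\theta,r}=(1+r)C_\theta-rW\quad(-1\le r\le0).
\]
The function $r\mapsto\tau(C_{\theta,r})$ is non-decreasing, runs from $-1$ to $1$, and is a polynomial on each half of $[-1,1]$.
It is not constant on either half, because $C_\theta\notin\{M,W\}$.
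So it is strictly increasing, and $\tau(C_{\theta,r})=t$ has a unique solution $r(\theta)$.
This solution is continuous in $\theta$, and $r(0)=r(1)=0$.
The intermediate value theorem applied to $\theta\mapsto\nu_w(C_{\theta,r(\theta)})$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose positive polynomials $w_j\to w$ in $L^1(u(1-u)\de u)$.

(i) The argument is a version of Zykov's symmetrization \cite{zykov}.
For a polynomial weight, any $\lambda$ and any word, $G-\lambda N$ is convex in the position of a descent by \eqref{eq:descent}.
The descent can therefore be moved until one of the two adjacent runs disappears, without decreasing $G-\lambda N$.
After finitely many such moves the word is non-decreasing.
Apply this with the weight $w_j$ and $\lambda=2\gamma Z_{w_j}$ to words approximating a given copula, and pass to the limit as in the preceding proof.

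(ii) Let $C$ maximize $\nu_w$ on the compact set $\{\tau=t\}$, and choose words with $C_{\ell_j}\to C$.
Theorem~\ref{thm:structure} gives copulas $C_j$ with $\tau(C_j)=\tau(C_{\ell_j})$ and $\nu_{w_j}(C_j)\ge\nu_{w_j}(C_{\ell_j})$.
Each $C_j$ arises from a layered copula $L_{F_j}$ by replacing the summand on one block $J_j$ with a copula $C_j'$, possibly $W$ itself.
The copula $C_j'$ is concentrated on three closed decreasing sets, since the graph of $T$ over each label is decreasing.

Along a subsequence, the sets $F_j$, the endpoints of $J_j$, the copulas $C_j'$ and the three sets all converge.
Hausdorff limits of decreasing sets are decreasing, and the three limit sets carry $\lim C_j'$.
If $|J_j|\to0$, then $C_j$ converges to a layered copula.
Otherwise it converges to the ordinal sum with summand $\lim C_j'$ on the limit of $J_j$ and summand $W$ on all other blocks.
In both cases the limit has $\tau=t$ and attains the maximum.

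(iii) The word with labels $2,1,2,1$ on the four quarters of $[0,1]$ has $N=\frac1{16}$, and all its concordant pairs straddle $\frac12$.
Its copula $C$ therefore has $\tau(C)=-\frac34$ and $c_C(\frac12)=\frac1{16}$.
For a layered copula $L$ with $\tau(L)=-\frac34$ we have $c_L(\frac12)\le\frac1{16}$.
Equality would force each half of $(0,1)$ to lie within a single block, and then $\tau(L)\in\{-1,0\}$.
By compactness, $c_L(\frac12)\le\frac1{16}-\delta$ for some $\delta>0$ and all such $L$.
The functions $c_C$ and $c_L$ are $1$-Lipschitz.
If $w$ is the indicator of $[\frac12-\frac\delta4,\frac12+\frac\delta4]$, then \eqref{eq:straddle} gives $\nu_w(C)>\nu_w(L)$ for all such $L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blest}}

\begin{proof}
We use the weight $w(u)=u$, for which $Z_w=\frac1{12}$.
By Lemma~\ref{lem:closed}, the layered copula of a finite partition has $\tau=1-2K$ and $\nu_w=1-2D$.
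If $\mathcal P$ is the set of pairs $x<y$ in a common block, then
\[
K=2|\mathcal P|,\qquad D=6\iint_{\mathcal P}(y^2-x^2)\de x\de y .
\]
In particular, splitting a block lowers both $K$ and $D$, and by repeated splitting $K$ can be lowered to any smaller positive value.

\smallskip
\emph{Finitely many blocks.}
The longest block $(\alpha,\beta)$ of a partition has length at least $K$.
Suppose that two adjacent blocks have total length $\varepsilon<K^2/6$.
Merging them adds to $\mathcal P$ a set of measure $\delta\le\varepsilon^2/4$ on which $y^2-x^2\le2\varepsilon$.
Now split the longest block at a point $x_0$ with $(x_0-\alpha)(\beta-x_0)=\delta$.
This removes a set of measure $\delta$ on which the mean of $y^2-x^2$ is
\[
\tfrac13(\beta-\alpha)(\alpha+\beta+x_0)\ge K^2/3>2\varepsilon .
\]
Thus $D$ decreases, while $K$ and the number of blocks stay the same.
So a partition that minimizes $D$ for given $K$, with or without an upper bound on the number of blocks, has $n\le1+12/K^2$.

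Let $t<1$, and let $L_F$ attain $\Phi(t)$.
Approximate $F$ by finite sets, and replace each of them by a minimizer with the same $K$ and at most as many blocks.
These minimizers have a bounded number of blocks, so a subsequence converges to a finite partition attaining $\Phi(t)$.
This proves \eqref{eq:blest} and the bound on $n$.

\smallskip
\emph{Proof of (i).}
Interchanging blocks $i$ and $i+1$ changes $D$ by $2l_il_{i+1}(l_i^2-l_{i+1}^2)$.
So a minimizer has $l_1\ge\dots\ge l_n$. Further,
\begin{equation}\label{eq:DK}
\frac{\partial D}{\partial s_i}=6s_i(l_i^2-l_{i+1}^2)-2(l_i^3+l_{i+1}^3),\qquad
\frac{\partial K}{\partial s_i}=2(l_i-l_{i+1}).
\end{equation}
Let $n\ge2$.
If all lengths were equal, a small increase of $s_1$ would lower $D$ and raise $K$.
Splitting would then restore $K$ and lower $D$ further, which is impossible.
Hence $\nabla K\ne0$, and $\nabla D=\Lambda\nabla K$ for some $\Lambda$.
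By \eqref{eq:DK}, this excludes $l_i=l_{i+1}$ and gives \eqref{eq:recursion}.

\smallskip
\emph{Proof of (ii).}
Write $s=l_1$ and $l=l_2$.
If a minimizer has $n\ge3$, then \eqref{eq:recursion} for $i=1,2$ and $l_2+l_3\le1-s$ give
\begin{equation}\label{eq:three}
3s(s+l)-\frac{s^3+l^3}{s-l}=\Lambda<3(s+l)(1-s)-l^2 .
\end{equation}
The inequality between the outer terms is equivalent to $f(s,l):=(5s-3)(s^2-l^2)-2l^3<0$.
For $s\ge\frac35$, the function $f$ is decreasing in $l$.
Moreover, $f(s,1-s)=2s^3+4s^2-5s+1$ is increasing on $[\frac12,1]$.
Hence $n\ge3$ forces $s<s_*$.

If $t\le t_*$, then $K\ge s_*^2+(1-s_*)^2>\frac12$.
From $s\ge K$ and $K\le s^2+(1-s)^2$ we get $s\ge s_*$, so $n\le2$.
For the partition with lengths $s$ and $1-s$,
\begin{equation}\label{eq:twoblocks}
K=1-2s+2s^2,\qquad D=1-2s+2s^3 .
\end{equation}
Thus $s=(1+\sqrt{-t})/2$, and $1-2D$ is the expression in (ii).

For $t=0$ this partition is not a minimizer, by (i).
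For $t_*<t<0$ it has $\frac12<s<s_*$.
Put $l=1-s$, and let $\Lambda$ be given by \eqref{eq:recursion}, so that $D-\Lambda K$ is stationary in $s_1$.
By \eqref{eq:DK}, cutting off a third block of length $\varepsilon$ at the right end changes $D-\Lambda K$ by
\[
-2\varepsilon l\,(3l-l^2-\Lambda)+O(\varepsilon^2)=2\varepsilon l\,\frac{f(s,l)}{s-l}+O(\varepsilon^2),
\]
and $f(s,l)<0$.
Moving $s_1$ by $O(\varepsilon)$ restores $K$ and changes $D-\Lambda K$ by only $O(\varepsilon^2)$.
So the partition is not a minimizer.

\smallskip
\emph{Proof of (iii).}
By \eqref{eq:twoblocks}, two blocks give $\nu-\tau=2(K-D)=4s^2(1-s)$.
This has its maximum $\frac{16}{27}$ at $s=\frac23$, where $(\tau,\nu)=(-\frac19,\frac{13}{27})$.
The maximum of $\nu-\tau$ over $\CC$ is therefore positive.
By \eqref{eq:blest}, it is attained by a finite minimizing partition.
This partition also maximizes $K-D$, so it satisfies (i) with $\Lambda=1$.

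Suppose that $n\ge3$.
The right-hand side of \eqref{eq:three} is increasing in $l\in[0,1-s]$.
Hence $1<3(1-s)-(1-s)^2$, that is, $s<(\sqrt5-1)/2<0.62$.
With $x=l/s\in(0,1)$, the equation in \eqref{eq:three} reads
\[
1=s^2\,\frac{2-3x^2-x^3}{1-x}\le2.6\,s^2 ,
\]
where we used $3x^2-2.6x+0.6>0$.
This gives $s>0.62$, a contradiction.
So $n=2$ and $\nu-\tau\le\frac{16}{27}$, and reflection gives the other inequality.

\smallskip
\emph{Proof of (iv).}
We must show that the least value of $D$ is asymptotic to $4K^2/\log(1/K)$ as $K\to0$.
Let $0<\theta<1$.
A block $(\alpha,\beta)$ of length $l$ with $\alpha\ge\sqrt\theta$ satisfies
\[
l^3(\alpha+\beta)-2\theta l^2\ge-\frac{\theta^2\,l}{\alpha+\beta}\ge-\theta^2\int_\alpha^\beta\frac{\de x}{2x}.
\]
The blocks inside $[0,\sqrt\theta]$ contribute at least $-2\theta^2$ to $D-2\theta K$ in total.
A block containing $\sqrt\theta$ contributes at least $l^4-2\theta l^2\ge-\theta^2$.
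Hence
\[
D\ge2\theta K-\theta^2\bigl(3+\tfrac14\log(1/\theta)\bigr),
\]
and the choice $\theta=4K/\log(1/K)$ gives the lower bound.

For the upper bound take $s_i=\sqrt{i/n}$.
This partition has
\[
K_n=\frac1n\sum_{i=1}^n\bigl(\sqrt i-\sqrt{i-1}\bigr)^2\sim\frac{\log n}{4n},\qquad
D_n=\frac{K_n}n\sim\frac{4K_n^2}{\log(1/K_n)} .
\]
Given $K$, take the largest $n$ with $K_n\ge K$.
Then $K_n/K\to1$ as $K\to0$, and splitting blocks lowers $K_n$ to $K$ without increasing $D$.
\end{proof}

\end{document}
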